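# Sharp error bounds for estimating cosine similarity using FracMinHash

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation** A FracMinHash sketch keeps each *k*-mer with probability $s$, and the cosine similarity of two sets $A,B$ is commonly estimated by that of their sketches. Rahman Hera and Koslicki bounded the probability of a relative error $\epsilon$ by $6\exp\{-s|A\cap B|\epsilon^2/[3(2+\epsilon)^2]\}$. Their result leaves open the true exponent, the behavior of nearly disjoint sets, and whether another estimator does better.

**Theoretical contributions** We assume a fully random hash function. For all $s,\epsilon\in(0,1)$ we improve the exponent above by a factor of at least six, and by an unbounded factor for similar sets and small $\epsilon$. For $s,\epsilon\le 1/3$ we determine exactly the best exponent per shared element among all estimators that see only the two sketches. We then prove that the cosine is underestimated by an additive $\epsilon$ with probability at most $(1-s)^{\epsilon^2N}$, where $N$ is the size of the *larger* set. This inequality needs no assumption on the intersection and is attained. For $\epsilon\le1/3$, it also gives the worst-case two-sided failure probability up to a factor that tends to 1 as this probability tends to 0. Finally, an estimator that is given a lower bound $N$ on the larger size multiplies the exponent by $3/2$. This factor is optimal as $N\to\infty$, $\epsilon\to0$ and $s\to0$, in that order.

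**Practical contributions** The bounds give smaller safe scale factors for relative error. They also give a safe scale factor for additive error that depends only on the larger set.

**Keywords** Hashing, Sketching, FracMinHash, Cosine similarity, Concentration inequalities, Minimax estimation

## Introduction

Comparing large collections of genomes and metagenomes is much cheaper when each sample is replaced by a small sketch of its *k*-mers. FracMinHash [2] does this by keeping the *k*-mers whose hash values lie in a fixed fraction $s$ of the hash range. The scale factor $s$ determines both the cost and the accuracy of every later comparison, so it is useful to know how small it can safely be.

The mean, variance and asymptotic normality of the sketched containment index were established in [3]. Martínez, Viola and Wang [4] showed that the cosine similarity of random samples is asymptotically unbiased. The closest work to ours, and the strongest finite-sample result we know for the cosine of FracMinHash sketches, is by Rahman Hera and Koslicki [1, Theorem 3]. Writing $c$ for the cosine of the sets and $c'$ for that of the sketches, they prove
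$$\Pr\big[|c'-c|>\epsilon c\big]\le 6\exp\left\{-\frac{s|A\cap B|\epsilon^2}{3(2+\epsilon)^2}\right\}.\tag{1}$$
They point out that (1) says little when the intersection is small. For practical use they replace $|A\cap B|$ by $\min\{|A|,|B|\}$, without proof. This replacement cannot guarantee a relative error: if $|A\cap B|=1$, then $c'=0$ with probability $1-s$.

Related sketches have mostly been analyzed through their variance. Daliri et al. [5] give variance bounds for inner products from coordinated samples that also store the norms. Joint estimators of intersection sizes and similarities are studied in [6, 7]. If the set sizes are known, an elementary variance calculation already gives an additive error of order $(s\max\{|A|,|B|\})^{-1/2}$. Our concern is the sharp tail behavior when only the sketches are available.

In this paper, we first strengthen (1) for all parameters (Theorem 1). For $s,\epsilon\le1/3$ we then find the best exponent that any estimator can have in a bound of that form (Theorem 2). We next remove the dependence on the intersection by proving an exact inequality for additive error (Theorem 3). Last, we show that the cosine of the sketches is not the best estimator for additive error, and we find the optimal asymptotic constant (Theorem 4).

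The proofs use several classical ideas: Csiszár's bound for convex sets [8], the square-root transformation of counts [9], two-point testing bounds, and the link between Hellinger distance and optimal estimation [10]. What is new is a set of sharp inequalities between the cosine and the relevant divergences.

## Preliminaries

**FracMinHash sketching** The hash values $h(e)$ are independent and uniform on $[0,1]$. Full independence is also what the Chernoff bounds in [1] require. For $0<s<1$, let
$$\mathbf{FRAC}_s(A)=\{h(e):e\in A,\ h(e)\le s\},\qquad \lambda=-\ln(1-s),\qquad v=\frac{s}{1-s}.$$
Note that $s<\lambda<v$.

**Cosine similarity** Throughout, $A$ and $B$ are finite non-empty sets, labeled so that $|A|\le|B|$. Put
$$m=|A\cap B|,\quad a=|A\setminus B|,\quad b=|B\setminus A|,\quad p=\frac m{|A|},\quad q=\frac m{|B|},$$
and $\mu=(m,a,b)$. The numbers $X,Y,Z$ of retained elements in these three parts are independent binomial variables. Let $W=(X,Y,Z)/s$. For $w=(x,y,z)\ge0$, define
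$$C(w)=\frac{x}{\sqrt{(x+y)(x+z)}},$$
with $C(w)=0$ when $x=0$. Then $c=C(\mu)=\sqrt{pq}$ and $c'=C(W)$.

The function $C$ is nondecreasing in $x$, nonincreasing in $y$ and $z$, and continuous away from the origin. For $t\ge0$ the set $\{C\le t\}$ is convex, because $\sqrt{(x+y)(x+z)}$ is concave.

**Estimators** An estimator is a possibly randomized function $\hat c$ of the two sketches. It may depend on $s$ and $\epsilon$. It is not given the sizes of the sets.

**Rate functions** Let $\mathrm{kl}(\alpha\|\beta)=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}$, and put
$$\psi(\rho)=\mathrm{kl}(\rho s\|s),\qquad \varphi(\rho)=\rho\ln\rho-\rho+1,\qquad Q(L)=\Big(1+L+\frac{L^2}2\Big)e^{-L}.$$
We set $\psi(\rho)=\infty$ for $\rho>1/s$. The function $Q$ is the tail of a sum of three independent standard exponential variables.

## Theoretical Results

All proofs are given in Section Methods.

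### Safety conditions for relative error

**Theorem 1** *Let $m\ge1$.*

*(a) For all $s,\epsilon\in(0,1)$,*
$$\Pr\big[|c'-c|\ge\epsilon c\big]\le3\exp\left\{-\frac{\lambda m\epsilon^2}{2(1-q+\epsilon)}\right\}.$$

*(b) If $s\le1/3$, then*
$$\Pr[c'\le\rho c]\le e^{-m\psi(\rho)}\quad(0<\rho<1),\qquad \Pr[c'\ge\rho c]\le2e^{-m\psi(\rho)}\quad(1<\rho\le2).$$
*In particular, $\Pr[|c'-c|\ge\epsilon c]\le3e^{-m\psi(1+\epsilon)}$ for $0<\epsilon<1$.*

Since $3(2+\epsilon)^2\ge12(1+\epsilon)$, the exponent in (a) is at least six times that in (1). When $1-q\le\epsilon$, it is at least $3/\epsilon$ times that in (1). Part (b) says that the cosine obeys the Chernoff exponent of its numerator alone: the random denominator costs nothing.

We next show that this cannot be improved. Fix $s$ and $\epsilon$. We say that an estimator *achieves the exponent* $E$ if there is a constant $K$ such that
$$\Pr\big[|\hat c-c|>\epsilon c\big]\le Ke^{-E|A\cap B|}\quad\text{for all }A,B.$$

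**Theorem 2** *Let $s\le1/3$.*

*(a) For $0<\epsilon<1$, the largest exponent achieved by $c'$ is $\psi(1+\epsilon)$.*

*(b) For $0<\epsilon\le1/3$, let $\kappa$ be the unique number in $\big(\frac1{1+\epsilon},\frac1{1-\epsilon}\big)$ with $\psi(\kappa(1+\epsilon))=\psi(\kappa(1-\epsilon))$, and call this common value $E^*$. The largest exponent achieved by any estimator is $E^*$. The estimator $c'/\kappa$ achieves it with $K=3$.*

For fixed $s$, both exponents equal $\frac12v\epsilon^2(1+O(\epsilon))$.

### Safety conditions for additive error

A small intersection rules out a small relative error. It does not harm the additive error, which is controlled by the larger set.

**Theorem 3** *Let $0<s<1$, $\epsilon>0$, $N=\max\{|A|,|B|\}$ and $L=\lambda\epsilon^2N$.*

*(a) We have*
$$\Pr[c'\le c-\epsilon]\le(1-s)^{\epsilon^2N}=e^{-L},$$
*with equality when $A\subseteq B$ and $|A|=\epsilon^2N$.*

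*(b) We have*
$$\Pr[c'\ge c+\epsilon]\le Q\Big(\frac{4L}{3+8\epsilon^2}\Big).$$

*(c) Suppose $\epsilon\le1/3$ and $\epsilon^2N$ is an integer. The largest value of $\Pr[|c'-c|\ge\epsilon]$ over pairs whose larger set has size $N$ lies between $e^{-L}$ and $e^{-L}+Q(36L/35)$. It is therefore $(1+o(1))e^{-L}$ as $L\to\infty$.*

No condition is placed on the smaller set, whose sketch may even be empty.

For additive error, a different estimator does substantially better. Let $\mathcal F(s,\epsilon,N)$ be the infimum, over estimators that may also depend on $N$, of
$$\sup_{A,B:\ \max\{|A|,|B|\}\ge N}\Pr\big[|\hat c-c|>\epsilon\big].$$

**Theorem 4** *(a) For all $0<s<1$, $\epsilon>0$ and $N\ge1$, an explicit estimator gives*
$$\mathcal F(s,\epsilon,N)\le8\,Q\big(\tfrac32\lambda\epsilon^2N\big).$$

*(b) For every $0<s<1$,*
$$\limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac{-\ln\mathcal F(s,\epsilon,N)}{\epsilon^2N}\le\frac32\,v.$$

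Both $\lambda$ and $v$ are $s(1+O(s))$. Hence, as $N\to\infty$, $\epsilon\to0$ and $s\to0$ in that order, the optimal exponent is asymptotic to $\frac32s\epsilon^2N$. By Theorem 3, the exponent of $c'$ is asymptotic to $s\epsilon^2N$. Because of the prefactor in (a), the gain appears only at high confidence levels.

### Recommended scale factors

Let $\alpha$ be the desired confidence. By Theorem 1(a) and $\lambda>s$, a relative error $\epsilon$ is guaranteed when
$$s\ge\frac{2(1-q+\epsilon)\ln[3/(1-\alpha)]}{\epsilon^2|A\cap B|}.\tag{2}$$
Any lower bounds on $q$ and $|A\cap B|$ may be used here. By Theorem 3, an additive error $\epsilon$ is guaranteed when
$$s\ge\frac{L}{\epsilon^2\max\{|A|,|B|\}},\qquad\text{where } e^{-L}+Q\Big(\frac{4L}{3+8\epsilon^2}\Big)\le1-\alpha.\tag{3}$$
For $\alpha=0.95$ and $\epsilon\le0.05$, one may take $L=5$.

**Table 1** Sufficient scale factors for $\epsilon=0.05$ and $\alpha=0.95$, evaluated from the formulas and rounded up

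| Size of $A$ | Size of $B$ | Size of $A\cap B$ | Relative, from (1) | Relative, from (2) | Additive, from (3) |
|---|---|---|---|---|---|
| $5\cdot10^6$ | $5\cdot10^6$ | $5\cdot10^5$ | $4.9\cdot10^{-2}$ | $6.3\cdot10^{-3}$ | $4\cdot10^{-4}$ |
| $5\cdot10^6$ | $5\cdot10^6$ | $4.75\cdot10^6$ | $5.1\cdot10^{-3}$ | $6.9\cdot10^{-5}$ | $4\cdot10^{-4}$ |
| $5\cdot10^6$ | $10^8$ | $4\cdot10^6$ | $6.1\cdot10^{-3}$ | $8.3\cdot10^{-4}$ | $2\cdot10^{-5}$ |

### Conditions for other metrics

Let $M(p,q)>0$ be a measure that is nondecreasing in each containment index and satisfies $M(tp,tq)=tM(p,q)$. We estimate it by its value on the sketches, taken to be 0 when $X=0$. Examples are the containment index, the Sørensen index $2pq/(p+q)$ and the second Kulczynski measure $(p+q)/2$.

**Corollary 5** *Theorems 1 and 2 hold for every such $M$, with the lower-tail prefactor 1 replaced by 2 and the two-sided prefactor 3 replaced by 4.*

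## Methods

### Auxiliary lemmas

For $\nu,w\in\mathbb R^3_{\ge0}$, put
$$I_\nu(w)=\sum_{i=1}^3\nu_i\,\psi(w_i/\nu_i),\qquad D_\nu(w)=\sum_{i=1}^3\nu_i\,\varphi(w_i/\nu_i).$$
A term with $\nu_i=0$ is 0 if $w_i=0$, and $\infty$ otherwise. Squares and square roots of vectors are taken coordinatewise.

We use the following elementary facts:
$$\varphi(\rho)\ge1-\theta+\rho\ln\theta\quad(\theta>0),\qquad \varphi(\rho)\ge\tfrac12(1-\rho)^2\quad(\rho\le1),\tag{4}$$
$$\varphi(u^2)\ge(u-1)^2\quad(u\ge0),\qquad\varphi(u^2)\ge2(u-1)^2\quad(u\ge1).\tag{5}$$
The first inequality in (4) is a tangent-line bound, and the second follows from $\varphi''(\rho)=1/\rho$. For (5), use the identity $\varphi(u^2)=(u-1)^2+2u\varphi(u)$, together with $\varphi(u)\ge(u-1)^2/(2u)$ for $u\ge1$.

We also have $\psi''(\rho)=s/[\rho(1-s\rho)]$, and $\rho(1-s\rho)-(1-s)=(\rho-1)(1-s-s\rho)$. Therefore,
$$\text{if }s\le1/3,\text{ then }\psi''\ge v\text{ on }(0,1]\text{ and }\psi''\le v\text{ on }[1,2].\tag{6}$$

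**Lemma 6** *(i) $I_\nu\ge\lambda D_\nu$.*

*(ii) For every convex $S\subseteq\mathbb R^3_{\ge0}$, we have $\Pr[W\in S]\le\exp(-\inf_SI_\mu)$.*

*(iii) Let $T_i^\pm$ equal $\mu_i\psi(W_i/\mu_i)$ if $\pm(W_i-\mu_i)>0$, and 0 otherwise. For any fixed choice of three signs, $\Pr[\sum_iT_i^\pm\ge L]\le Q(L)$. Consequently, $\Pr[I_\mu(W)\ge L]\le8Q(L)$.*

*Proof* (i) Let $g=\psi-\lambda\varphi$ on $[0,1/s]$. Then $g(0)=g(1)=g'(1)=0$ and $\rho g''(\rho)=s/(1-s\rho)-\lambda$. The last expression is increasing, negative at 0 and positive at 1. So for some $\rho_0<1$, the function $g$ is concave on $[0,\rho_0]$ and convex on $[\rho_0,1/s]$. It is nonnegative on the convex part because $g(1)=g'(1)=0$. It is then nonnegative on the concave part, being so at both endpoints.

(ii) This is the bound of [8], whose short proof we recall. Assume the event $W\in S$ has positive probability, and condition on it. Let $s_e$ be the conditional probability that $e$ is retained, and let $\bar w=\mathbb E[W\mid W\in S]$, which lies in $S$. The relative entropy of the conditional law with respect to the original product law is $-\ln\Pr[W\in S]$. By subadditivity of entropy, it is at least $\sum_e\mathrm{kl}(s_e\|s)$. By convexity of kl, this sum is at least $I_\mu(\bar w)$.

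(iii) For $\tau>0$, the event $T_i^\pm\ge\tau$ restricts $W_i$ to an interval, so it has probability at most $e^{-\tau}$ by (ii). The three variables are thus independent and stochastically dominated by standard exponentials. Finally, $I_\mu(W)$ is the largest of the eight sums. ∎

When $m\ge1$ and $w=(x,y,z)$ has $x>0$, we write
$$p'=\frac x{x+y},\qquad q'=\frac x{x+z},\qquad\rho_1=\frac{p'}p,\qquad\rho_2=\frac{q'}q,$$
so that $C(w)=c\sqrt{\rho_1\rho_2}$. The next two lemmas are stated for $(p,p',\rho_1)$. Their proofs do not use $|A|\le|B|$, so they also hold for $(q,q',\rho_2)$.

**Lemma 7** *Let $m\ge1$ and $x>0$. Then*
$$D_\mu(w)\ge\frac mp\Big(1-e^{-\mathrm{kl}(p'\|p)}\Big).\tag{7}$$
*Moreover,*
$$D_\mu(w)\ge\frac{m\,\varphi(\rho_1)}{1-p'}\quad\text{if }\rho_1<1,\qquad D_\mu(w)\ge\frac{m(\rho_1-1)^2}{2\rho_1(1-p)}\quad\text{if }\rho_1>1.\tag{8}$$

*Proof* If $p=1$, then either $D_\mu(w)=\infty$ or $p'=1$, and there is nothing to prove. Let $p<1$, $n=|A|=m/p$ and $u=x+y$. The first two terms of $D_\mu(w)$ sum to
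$$n\varphi(u/n)+u\,\mathrm{kl}(p'\|p).$$
Applying (4) with $\theta=e^{-\mathrm{kl}(p'\|p)}$ gives (7).

Let $J(\alpha,\beta)=1-e^{-\mathrm{kl}(\alpha\|\beta)}$. For $0<\alpha\le\tau<1$,
$$e^{-\mathrm{kl}(\alpha\|\tau)}=\Big(\frac\tau\alpha\Big)^\alpha\Big(\frac{1-\tau}{1-\alpha}\Big)^{1-\alpha}\ge\frac{1-\tau}{1-\alpha},$$
and hence
$$\partial_\tau J(\alpha,\tau)=e^{-\mathrm{kl}(\alpha\|\tau)}\frac{\tau-\alpha}{\tau(1-\tau)}\ge\frac{\tau-\alpha}{(1-\alpha)\tau}.$$
Integrating from $\alpha$ to $\beta>\alpha$ gives $J(\alpha,\beta)\ge\beta\varphi(\alpha/\beta)/(1-\alpha)$. This remains true at $\alpha=0$ by continuity. With (7), it proves the first part of (8).

If $p'>p$, the same bound and (4) give
$$J(p',p)=J(1-p',1-p)\ge\frac{(p'-p)^2}{2p'(1-p)},$$
which proves the second part. ∎

**Lemma 8** *Let $s\le1/3$, $m\ge1$ and $x>0$.*

*(i) If $\rho_1<1$, then $I_\mu(w)\ge m\psi(\rho_1)$.*

*(ii) If $1<\rho\le2$ and $\rho_1\ge\rho$, then $I_\mu(w)\ge m\psi(\rho)$.*

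*Proof* As before, we may assume $p<1$.

(i) Let $G(t)=\ln(1-s+se^t)$. Then $\psi(\alpha)\ge s\alpha t-G(t)$ for all $t$, with equality when $G'(t)=s\alpha$. Choose $t<0$ with $G'(t)=s\rho_1$, and put $k=\rho_1t$.

Apply the inequality to the first term of $I_\mu$ with parameter $t-kp$, and to the second with parameter $-kp$. The linear terms cancel, since $x(t-kp)-ykp=0$. We obtain
$$I_\mu(w)\ge-\frac mpF(p),\qquad F(\tau)=\tau G(t-k\tau)+(1-\tau)G(-k\tau).$$
Here $F(0)=0$ and $F'(0)=G(t)-s\rho_1t=-\psi(\rho_1)$. It therefore suffices to show that $F$ is concave on $[0,1]$. We have
$$F''(\tau)=k^2\big[\tau G''(t-k\tau)+(1-\tau)G''(-k\tau)\big]-2|k|\int_{t-k\tau}^{-k\tau}G''.$$
Since $|(\ln G'')'|=|1-2G'|\le1$, the integral is at least $1-e^{-|t|}$ times the value of $G''$ at either endpoint. Also $\rho_1=e^t/(1-s+se^t)\le2e^{-|t|}$, so
$$|k|\le2|t|e^{-|t|}\le2(1-e^{-|t|}).$$
Hence $F''\le0$.

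(ii) Put $\alpha=x/m$, $\beta=y/a$, $\eta=m/a$ and $d=\rho-1\le1$. The hypothesis $\rho_1\ge\rho$ is equivalent to
$$(1-d\eta)\alpha\ge\rho\beta,$$
which forces $1-d\eta\ge0$. We must show that $\psi(\alpha)+\psi(\beta)/\eta\ge\psi(\rho)$.

This is clear if $\alpha\ge\rho$. Otherwise, replacing $\alpha$ by $\max\{\alpha,1\}$ preserves the constraint and does not increase $\psi(\alpha)$. So assume $1\le\alpha<\rho$, and note that then $\beta<1$. By (6),
$$\psi(\beta)\ge\tfrac v2(1-\beta)^2,\qquad\psi(\rho)-\psi(\alpha)\le\tfrac v2\big[d^2-(\alpha-1)^2\big].$$
It remains to prove that $H=(\alpha-1)^2+(1-\beta)^2/\eta$ is at least $d^2$. The constraint can be written as $(1-d\eta)(\alpha-1)+\rho(1-\beta)\ge d(1+\eta)$. By Cauchy–Schwarz,
$$d^2(1+\eta)^2\le\big[(1-d\eta)^2+\rho^2\eta\big]H=(1+\eta)(1+d^2\eta)H\le(1+\eta)^2H.\qquad∎$$

The last lemma describes the cosine in square-root coordinates. For $t\ge0$ and $\xi\in\mathbb R^3_{\ge0}$, put
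$$\Phi_t(\xi)=\big(C(\xi^2)-t\big)\sqrt{\xi_1^2+\xi_3^2}.$$
When $\xi_1>0$, let $P=\xi_1^2/(\xi_1^2+\xi_2^2)$ and $R=\xi_1^2/(\xi_1^2+\xi_3^2)$, so that $C(\xi^2)=\sqrt{PR}$.

**Lemma 9** *Let $\xi_1>0$.*

*(i) We have $\|\nabla\Phi_t\|^2=P(4-3P)+t^2-2t\sqrt{PR}\,(2-P)$. This is at most $4/3$ if $C(\xi^2)\ge t$.*

*(ii) If $\delta=t-C(\xi^2)\ge0$, then $\frac12(\partial_1\Phi_t)^2+(\partial_2\Phi_t)^2+(\partial_3\Phi_t)^2\le\frac34+2\delta^2$.*

*Proof* Since $\Phi_t=\xi_1^2/\sqrt{\xi_1^2+\xi_2^2}-t\sqrt{\xi_1^2+\xi_3^2}$, we have
$$\nabla\Phi_t=\Big(\sqrt P(2-P)-t\sqrt R,\ -P\sqrt{1-P},\ -t\sqrt{1-R}\Big).$$
This gives the identity in (i). The bound follows from $P(4-3P)\le4/3$ and $\sqrt{PR}\,(2-P)\ge t$.

For (ii), substitute $t=\sqrt{PR}+\delta$. The left side becomes
$$2P-P^2-\tfrac12P^3-PR(1-P)-\tfrac12PR^2+\delta\sqrt{PR}\,(P-R)+\delta^2\big(1-\tfrac12R\big).$$
We have $\delta\sqrt{PR}\,(P-R)\le\delta^2+\frac14P^2\cdot PR$. So the expression is at most
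$$2\delta^2+\Big[2P-P^2-\tfrac12P^3+PR\big(\tfrac14P^2+P-1\big)\Big].$$
The bracket is affine in the quantity $PR\in[0,1]$, so it is bounded by the larger of the two expressions obtained by replacing $PR$ with 0 and with 1. The first is $2P-P^2-\frac12P^3$, whose maximum is $20/27<3/4$, at $P=2/3$. The second is $3P-\frac34P^2-\frac12P^3-1$, which increases on $[0,1]$ to $3/4$. ∎

### Proofs of theorems

**Proof of Theorem 1** For $\rho<1$, the lower event is $W\in\{C\le\rho c\}$, and this set is convex. Each of its points has $x=0$, $\rho_1\le\rho$ or $\rho_2\le\rho$. For $\rho>1$, the upper event is covered by the two convex sets
$$\{x>0,\ x\ge\rho p(x+y)\},\qquad\{x>0,\ x\ge\rho q(x+z)\},$$
on which $\rho_1\ge\rho$ and $\rho_2\ge\rho$, respectively. By Lemma 6(ii), it suffices to bound $I_\mu$ from below on these three sets.

(a) Take $\rho=1\mp\epsilon$. Suppose $|\rho_i-1|=d\ge\epsilon$ for some $i$. Since $q\le p$, both $1-p(1-d)$ and $(1+d)(1-p)$ are at most $1-q+d$. The same holds with $q$ in place of $p$. By (8) and (4),
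$$D_\mu(w)\ge\frac{md^2}{2(1-q+d)}\ge\frac{m\epsilon^2}{2(1-q+\epsilon)}.$$
If $x=0$, then $D_\mu(w)\ge m$, which is larger still. Lemma 6(i) finishes the proof.

(b) If $x=0$, then $I_\mu(w)\ge m\psi(0)$. Otherwise, apply Lemma 8. Since $\psi$ decreases on $[0,1]$, we get $I_\mu\ge m\psi(\rho)$ on each of the three sets. The last assertion follows because (6) gives $\psi(1+\epsilon)\le v\epsilon^2/2\le\psi(1-\epsilon)$. ∎

The lower bounds rest on two standard facts. The first is the type bound [11, Theorem 11.1.4]: for integers $0\le k\le n$,
$$\Pr[\mathrm{Bin}(n,s)=k]\ge(n+1)^{-2}e^{-n\psi(k/(sn))}.\tag{9}$$

The second is the *two-point argument*. Given $(X,Y,Z)$, the retained hash values are independent and uniform on $[0,s]$. So the conditional law of the sketches does not depend on $A$ and $B$. Now suppose that two pairs of sets have disjoint ranges of acceptable outputs, and that their sketches have the same law conditional on some event. Then any estimator fails on one of the two pairs with conditional probability at least $1/2$.

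**Proof of Theorem 2** (a) Theorem 1(b) shows that $\psi(1+\epsilon)$ is achieved. Conversely, fix $m$ and let $a=b\to\infty$. Then $c'/c\to X/(sm)$ in probability. So if $c'$ achieves $E$, then
$$Ke^{-Em}\ge\Pr\big[X=\lfloor(1+\epsilon)sm\rfloor+1\big].$$
Letting $m\to\infty$ and using (9) gives $E\le\psi(1+\epsilon)$.

(b) On the stated interval, $\psi(\kappa(1+\epsilon))-\psi(\kappa(1-\epsilon))$ increases strictly from a negative value to a positive one. So $\kappa$ exists and is unique. Put $\rho_\pm=\kappa(1\pm\epsilon)$. Then
$$0<\rho_-<1<\rho_+<\frac{1+\epsilon}{1-\epsilon}\le2.$$
The estimator $c'/\kappa$ fails only if $c'<\rho_-c$ or $c'>\rho_+c$. By Theorem 1(b), this has probability at most $3e^{-mE^*}$.

For the converse, let $k$ be a large integer, and put
$$m_1=\Big\lfloor\frac k{s\rho_+}\Big\rfloor,\qquad m_2=\Big\lfloor\frac k{s\rho_-}\Big\rfloor+1.$$
Then $m_2/m_1>(1+\epsilon)/(1-\epsilon)$. Consider pairs with $\mu=(m_1,n,n)$ and $\mu=(m_2,n,n)$, whose cosines are $c_i=m_i/(m_i+n)$. For large $n$ we have $(1+\epsilon)c_1<(1-\epsilon)c_2$, so their acceptable ranges are disjoint.

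The vector $(Y,Z)$ has the same law for both pairs. Their sketches therefore have the same law conditional on $X=k$. If an estimator achieves $E$, the two-point argument and (9) give, for some $i$,
$$Ke^{-Em_i}\ge\tfrac12(m_i+1)^{-2}e^{-m_i\psi(k/(sm_i))}.$$
As $k\to\infty$, the quantity $\psi(k/(sm_i))$ tends to $E^*$ for both values of $i$. Hence $E\le E^*$. ∎

**Proof of Theorem 3** If $m=0$, then $c'=c=0$ always. So assume $m\ge1$, and recall that $N=|B|$.

(a) The event is empty unless $\epsilon\le c$. Put $d=\epsilon/c$ and $r=1-d$, so that $\epsilon^2N=mpd^2$. By Lemma 6(i) and (ii), it suffices to prove that
$$C(w)\le rc\quad\Longrightarrow\quad D_\mu(w)\ge mpd^2.\tag{10}$$
If $x=0$, then $D_\mu(w)\ge m$ and (10) holds. Otherwise $0<r<1$ and $\rho_1\rho_2\le r^2$. Define
$$T=\ln\frac1r,\qquad\gamma=pd,\qquad\sigma=1+r-\gamma,\qquad U=1-\gamma^2,\qquad V=1-p(1-r^2).$$
Then $V>0$ and $U-V=\gamma\sigma>0$. We use the two thresholds
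$$\rho_1^*=\frac{\ln(U/V)}{2pT},\qquad\rho_2^*=\frac{d\sigma}{2T}.$$

*Step 1: $\rho_1\le\rho_1^*$ implies $D_\mu(w)\ge mpd^2$.* For every $\theta>0$ we have $\mathrm{kl}(p'\|p)\ge p'\ln\theta-\ln(1-p+p\theta)$. Taking $\theta=r^2$ gives
$$e^{-\mathrm{kl}(p'\|p)}\le e^{2Tp\rho_1}V\le U.$$
By (7), $D_\mu(w)\ge m\gamma^2/p=mpd^2$.

*Step 2: $\rho_2\le\rho_2^*$ implies $D_\mu(w)\ge mpd^2$.* We have $\rho_2^*<(1-r^2)/(2T)<1$. By (8), followed by (4) with $\theta=r^2$,
$$D_\mu(w)\ge m\varphi(\rho_2)\ge m(1-r^2-2T\rho_2)\ge md(1+r-\sigma)=mpd^2.$$

*Step 3: $\rho_1^*\rho_2^*\ge r^2$.* The inequality $\ln(U/V)\ge2(U-V)/(U+V)$ gives
$$\rho_1^*\rho_2^*\ge\frac{d^2}{T^2}\cdot\frac{\sigma^2}{2(U+V)}.\tag{11}$$
Substituting $\gamma=1+r-\sigma$ in $U+V=2-\gamma^2-\gamma(1+r)$ gives
$$U+V=-\sigma^2+3(1+r)\sigma-2r(2+r).$$
Dividing by $\sigma^2$ and maximizing the resulting quadratic in $1/\sigma$, we get
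$$\frac{U+V}{\sigma^2}\le-1+\frac{9(1+r)^2}{8r(2+r)}=\frac1{2r}\Big(1+\frac{d^2}{8+4r}\Big).\tag{12}$$
On the other hand, $d=2\sqrt r\sinh(T/2)$, so $d^2/T^2\ge r(1+T^2/12)$. Since $T\ge2d/(1+r)$ and $3(1+r)^2\le8+4r$, it follows that
$$\frac{d^2}{T^2}\ge r\Big(1+\frac{d^2}{8+4r}\Big).\tag{13}$$
Together, (11)–(13) prove Step 3.

Since $\rho_1\rho_2\le r^2\le\rho_1^*\rho_2^*$, either Step 1 or Step 2 applies. This proves (10).

If $A\subseteq B$ and $|A|=\epsilon^2N$, then $c=\epsilon$. The event is then exactly $X=0$, which has probability $(1-s)^{\epsilon^2N}$.

(b) Put $t=c+\epsilon$, and suppose $c'\ge t$. Let
$$w=\big(\max\{W_1,m\},\ \min\{W_2,a\},\ \min\{W_3,b\}\big),\qquad\Delta=\sqrt w-\sqrt\mu.$$
Then $C(w)\ge t$. Along the segment from $\sqrt\mu$ to $\sqrt w$, the first coordinate is positive and $C(\xi^2)$ is nondecreasing.

Follow this segment until $C(\xi^2)$ first equals $t$. On that portion, $\Phi_t$ rises from $-\epsilon\sqrt N$ to 0, and $0\le t-C(\xi^2)\le\epsilon$. Lemma 9(ii), Cauchy–Schwarz and (5) give
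$$\epsilon^2N\le\big(\tfrac34+2\epsilon^2\big)\big(2\Delta_1^2+\Delta_2^2+\Delta_3^2\big)\le\big(\tfrac34+2\epsilon^2\big)D_\mu(w).$$
By Lemma 6(i),
$$T_1^++T_2^-+T_3^-=I_\mu(w)\ge\frac{4L}{3+8\epsilon^2}.$$
Lemma 6(iii) now gives the bound.

(c) For $\epsilon\le1/3$, we have $4/(3+8\epsilon^2)\ge36/35$. Combine (a), its equality case, and (b). ∎

**Proof of Theorem 4** (a) Let $\mathcal V$ be the set of nonnegative integer triples $\nu$ such that
$$\max\{\nu_1+\nu_2,\ \nu_1+\nu_3\}\ge N\qquad\text{and}\qquad D_\nu(W)\le\tfrac32\epsilon^2N.$$
This set is determined by the sketches, and it is finite by (5). The estimator returns the midpoint of the smallest and largest values of $C$ on $\mathcal V$. It returns 0 if $\mathcal V$ is empty.

By Lemma 6(i) and (iii), the true triple $\mu$ lies outside $\mathcal V$ with probability at most $8Q(\frac32\lambda\epsilon^2N)$. It therefore suffices to show that $C$ varies by at most $2\epsilon$ on $\mathcal V$.

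Let $\nu,\nu'\in\mathcal V$. For a coordinate with $g_i=\sqrt{\nu_i\nu_i'}>0$,
$$\nu_i\varphi(W_i/\nu_i)+\nu_i'\varphi(W_i/\nu_i')=\Big(\sqrt{\nu_i}-\sqrt{\nu_i'}\Big)^2+2g_i\varphi(W_i/g_i).$$
If $g_i=0$, then $W_i=0$, and the left side equals $(\sqrt{\nu_i}-\sqrt{\nu_i'})^2$. Summing over the coordinates gives
$$\|\sqrt\nu-\sqrt{\nu'}\|^2\le D_\nu(W)+D_{\nu'}(W)\le3\epsilon^2N.$$

Suppose $C(\nu)>C(\nu')=t$. Since $C$ is symmetric in its last two arguments, we may assume $\nu_1+\nu_3\ge N$. The segment from $\sqrt\nu$ to $\sqrt{\nu'}$ avoids the origin, so $C(\xi^2)$ is continuous on it. Follow the segment until $C(\xi^2)$ first equals $t$, where $\Phi_t=0$. Before that point we have $C(\xi^2)>t$, and in particular $\xi_1>0$. By Lemma 9(i),
$$\big(C(\nu)-t\big)\sqrt N\le\Phi_t(\sqrt\nu)\le\sqrt{4/3}\,\|\sqrt\nu-\sqrt{\nu'}\|\le2\epsilon\sqrt N.$$

(b) Fix $\delta>0$, and let $w_0=(\delta,\delta/2,1)$. Let $g$ be the gradient of $\xi\mapsto C(\xi^2)$ at $\sqrt{w_0}$. At this point, $P=2/3$ and $R=\delta/(1+\delta)$. For $t=\sqrt{PR}$ we have $g=\nabla\Phi_t/\sqrt{1+\delta}$, so Lemma 9(i) gives
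$$\|g\|^2=\frac{\frac43-\frac53PR}{1+\delta},$$
which tends to $4/3$ as $\delta\to0$. Define
$$\nu^\pm=\Big(\sqrt{w_0}\pm(1+\delta)\epsilon\,\frac g{\|g\|^2}\Big)^2.$$
For small $\epsilon$, we have $\nu_1^\pm+\nu_3^\pm>1$ and
$$C(\nu^+)-C(\nu^-)=2(1+\delta)\epsilon+O(\epsilon^2)>2\epsilon.$$
Since $\psi''(1)=v$, as $\epsilon\to0$ we also have
$$I_{\nu^\pm}(w_0)=(2v+o(1))\,\|\sqrt{w_0}-\sqrt{\nu^\pm}\|^2=\frac{2v(1+\delta)^2+o(1)}{\|g\|^2}\,\epsilon^2.$$

Take two pairs of sets with $\mu=\lfloor N\nu^\pm\rfloor$. For large $N$, each pair contains a set of size at least $N$, and their cosines differ by more than $2\epsilon$. Apply the two-point argument to the event $(X,Y,Z)=\lfloor sNw_0\rfloor$, and use (9) in each coordinate. This gives
$$-\ln\mathcal F(s,\epsilon,N)\le N\max_\pm I_{\nu^\pm}(w_0)+o(N).$$
Divide by $\epsilon^2N$, and let $N\to\infty$, then $\epsilon\to0$, then $\delta\to0$. The right side tends to $2v\cdot\frac34=\frac32v$. ∎

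**Proof of Corollary 5** By monotonicity and homogeneity, the ratio $M(p',q')/M(p,q)$ lies between $\min\{\rho_1,\rho_2\}$ and $\max\{\rho_1,\rho_2\}$. So the upper event is covered by the same two convex sets as in the proof of Theorem 1. The lower event is covered by the convex sets $\{x\le\rho p(x+y)\}$ and $\{x\le\rho q(x+z)\}$. The same lower bounds on $I_\mu$ apply to these sets.

The pairs used in the proof of Theorem 2 have $p=q$, so that $M(p,q)=M(1,1)\,c$. In part (a) of that proof, both $\rho_1$ and $\rho_2$ tend to $X/(sm)$ when $X>0$. Both converse arguments therefore apply unchanged. ∎

## Discussions

### Conclusions

With a fully random hash function, the two kinds of error in the FracMinHash cosine are governed by different quantities. Relative error is governed by the intersection. For $s,\epsilon\le1/3$, a constant multiple of the cosine of the sketches has the best possible exponent. Additive error is governed by the larger set, with the attained lower-tail bound $(1-s)^{\epsilon^2\max\{|A|,|B|\}}$. This gives a rigorous guarantee for the nearly disjoint pairs on which (1) is uninformative.

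### Further improvements

Several questions remain open. Theorem 2(b) is limited to $s,\epsilon\le1/3$, and Theorem 3(c) to $\epsilon\le1/3$. For fixed $s$, Theorem 4 leaves a gap between $\frac32\lambda$ and $\frac32v$, and its estimator requires an optimization rather than a closed formula. Our lower bounds do not cover estimators that also store the exact set sizes. We have not treated abundance-weighted sketches or hash functions with limited independence, and we have not run experiments on sequence data.
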